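# On Combining Learned and Random Sketches for Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned sketch is usually made safe by running a random sketch next to it and keeping the better solution. If the two have errors $\beta$ and $\varepsilon$, the result has error $\min(\beta,\varepsilon)$. We show that for robust regression the two sketches together can be polynomially more accurate than either one. For $\ell_1$ regression we determine the trade-off up to logarithmic factors, under three ways of measuring $\beta$. With $d$ variables and $\tilde O(d/\varepsilon^2)$ random rows, our results are:

- If the learned solution predicts the optimal residual with relative error $\beta\le1$, we obtain a $(1+\varepsilon\sqrt\beta+\varepsilon^2)$-approximation. This holds for Huber regression and for $\ell_p$ regression with $1\le p\le2$, and takes input-sparsity time in a real-arithmetic model.
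- For $\ell_1$ regression, the same bound holds if the learned sketch is a CountSketch with values in $[-1,1]$ that retains a $1-\beta$ fraction of the optimal cost. Here our solver takes time exponential in $d$.
- The term $\varepsilon\sqrt\beta$ is optimal up to logarithmic factors for $\beta\ge\varepsilon^2$: in the first result for $\ell_1$ and Huber regression, and in the second for $\ell_1$. If only the *cost* of the learned solution is known to be within $1+\beta$, then $\min(\beta,\varepsilon)$ is optimal for these two losses, again up to logarithmic factors.

## 1 Introduction

A sketching algorithm for regression replaces the input $(A,b)$ by $(SA,Sb)$, where $S$ has few rows. Indyk, Vakilian and Yuan [IVY19] proposed training $S$ on past inputs. Liu, Liu, Vakilian, Wan and Woodruff [LLV+20] carried this idea to several tasks, including $\ell_p$ and Huber regression.

Since a trained sketch can fail on a new input, [LLV+20] pair it with a random one. For least squares and low-rank approximation they solve both sketched problems and keep the better answer, which has error $\min(\beta,\varepsilon)$. For robust regression, their random sketch guarantees a constant factor, and their evidence for learning is empirical.

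Under this rule one of the two sketches is always wasted. In particular, a learned sketch with error $\beta$ saves nothing once the target error $\alpha$ is below $\beta$. We ask whether this waste is necessary.

The answer depends on what was learned. For $\ell_1$ regression and $\alpha\le c\beta$, with $c$ a small constant, the number of additional rows needed for a $(1+\alpha)$-approximation is as follows.

| What is accurate to within $\beta$ | Rows | Our solver |
|---|---|---|
| Cost of the learned solution | $\tilde\Theta(d/\alpha^2)$ | polynomial time |
| Residual of the learned solution | $\tilde\Theta(\beta d/\alpha^2)$ | polynomial time |
| Optimal value under a learned CountSketch with values in $[-1,1]$ | $\tilde\Theta(\beta d/\alpha^2)$ | exponential in $d$ |

In the last two cases, learning shrinks the random sketch by the factor $\beta$ at *every* higher accuracy. For example, two sketches that each guarantee error $\varepsilon$ together guarantee $O(\varepsilon^{3/2})$. The algorithms are not told $\beta$. They return a $(1+O(\varepsilon))$-approximation however inaccurate the learned information is.

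**Related work.** The safeguards in [IVY19, LLV+20, LLL+23] either concatenate the two sketches or choose between them, and their guarantee is the better of the two errors. Generalization bounds for learned sketches appear in [BIW22]. Learned warm starts have been used to reduce running time [DIL+21]; here they reduce the number of measurements. Park and Klabjan [PK16] use merged rows to bound the $\ell_1$ optimum from below.

Without learning, $\tilde O(d/\varepsilon^2)$ Cauchy rows suffice for $\ell_1$ regression by exhaustive search [Ind06, LLW23]. Published sketches with efficient solvers give:

- a constant factor for M-estimators [CW15];
- a constant factor for $\ell_1$ with $\tilde O(d^{1+c})$ rows [MOW23];
- $1+\varepsilon$ with $\mathrm{poly}(d\log n/\varepsilon)$ rows [MO24], or $\tilde O(d)/\mathrm{poly}(\varepsilon)$ rows when $1<p<2$ [LLW23].

These bounds do not improve with a prediction. We credit the tools we borrow where they are used.

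## 2 Preliminaries

**Definition 2.1 (Admissible loss).** *A loss $G$ is* admissible *if it is even, convex and not identically zero, $G(0)=0$, and $u\mapsto G(\sqrt u)$ is concave.*

Examples are $|t|^p$ for $1\le p\le2$ and the Huber loss, which is $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise.

**Notation.** The input is $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, with $n>d$, and $0<\varepsilon\le1/2$. Put
$$y(x)=Ax-b,\qquad F(x)=\sum_iG(y_i(x)),\qquad w(t)=G(t)/t^2 .$$
Fix any minimizer $x^*$ of $F$, and let $y^*=y(x^*)$ and $\mathrm{OPT}=F(x^*)$. A CountSketch has one entry per column; a random one has uniform positions and signs. We write $C,c$ for absolute constants and $\tilde O$ to hide powers of $\log(n/\varepsilon)$. The Bregman divergence of $R$ is $D_R(x',x)=R(x')-R(x)-\langle\nabla R(x),x'-x\rangle$.

**Definition 2.2 (Residual error).** *For $\Delta=A(x-x^*)$, let*
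$$\mathcal E(x)=\sum_{i:\Delta_i\ne0}\Delta_i^2\,w\big(\max\{|\Delta_i|,|y_i^*|\}\big).$$

This is at most $\sum_iG(\Delta_i)$. For $\ell_1$ and Huber regression it is therefore at most $\|A(x-x^*)\|_1$.

Our sketches contain a block $S_0$ of $O(d)$ rows such that, with probability $0.99$, $\|y\|_2\le\|S_0y\|_2\le2\|y\|_2$ on the column span of $[A,b]$. A random CountSketch followed by a Gaussian matrix achieves this [CW17]. Since $S_0$ reveals linear dependencies, we assume that $A$ has full column rank and $\mathrm{OPT}>0$.

Running times count real arithmetic operations. Drawing a scalar random variable has unit cost. So does evaluating $G$, its inverse, or the one-dimensional integrals of $G$ defined in Section 3.

## 3 Fast Robust Regression from a Learned Solution

In this section the learned sketch is arbitrary. We use only the solution $x_L$ that it produces.

**Learning-free sketching algorithm.** Let $m$ be the total number of rows. Let $J=\lceil C\log(n/\varepsilon)\rceil$, with $C$ large enough that $2^{J/10}\ge nm$. Put $M=48J^5$ and $\Lambda=J^{20}$. Let $\Pi$ be a random CountSketch with $\mathrm{poly}(m)$ rows.

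**Definition 3.1 (Random row).** *Draw $j\in\{-J,\dots,J-1\}$ and $u\in[0,1]$ uniformly, and set $\lambda=2^ju/12$. Let $N$ have independent entries, each a sum of $\mathrm{Poisson}(\lambda)$ many random signs. The row is $N^\top$ if $2^j<1/m$, and $N^\top\Pi$ otherwise. We write $z(x)$ for its product with $y(x)$.*

The sketch $S$ consists of $S_0$ and rows drawn independently given $\Pi$. It is a version of the M-sketch [CW15] with Poisson entries, as in [Wan25].

To *normalize at* $U>0$, choose $t_U>0$ with $G(t_U)=U$. Replace $G$ by $G(t_U\,\cdot)/U$ and $(A,b)$ by $(A,b)/t_U$. Then replace $G$ outside $[-1,1]$ by its tangent lines. The new loss is admissible and 2-Lipschitz, and $G(1)=1$. The last step changes neither $\mathcal K=\{x:F(x)\le1\}$ nor the values of $F$ on it, and does not increase $\mathcal E$.

Define $s_j>0$ by $G(s_j)=2^j$. Let $P_sf(t)=\mathbb Ef(t+sZ)$ for a standard Gaussian $Z$, and let $p_l$ be the Legendre polynomials shifted to $[0,1]$. Each row gives the estimate
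$$\hat F(x)=24J\,K(u)\,\phi_j(z(x)),$$
where
$$\phi_j=2^{-j}(P_{s_j}G-P_{s_{j+1}}G),\qquad K(u)=\sum_{l<J}(2l+1)p_l'(0)p_l(u).$$
The kernel $K$ performs Richardson extrapolation to $\lambda=0$, where input rows do not collide.

**Lemma 3.2.** *Always $|\hat F(x)|\le M$ and $|\hat F(x)-\hat F(x')|\le M$. With probability $1-m^{-10}$ over $\Pi$, every normalization and every $x\in\mathcal K$ satisfy $|\mathbb E\hat F(x)-F(x)|\le\delta:=m^{-2}$.*

This gives a procedure $\mathrm{COST}(x)$. Start from $V=\sqrt n\,G(\|S_0y(x)\|_2)$. Normalize at $V$ and average $J^{12}$ fresh estimates. If the average is at most $3/8$, halve $V$ and repeat; otherwise return $V$.

**Learned sketching algorithm.** The estimates are not convex, so we do not minimize their average. We run mirror descent [NY83] from the learned solution, with one fresh row per step. Gradients are finite differences on the local ellipsoid of the regularizer, as in [FKM05, AHR08]. The final choice penalizes sample variance [MP09].

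The new ingredient is the regularizer, which is itself built from rows of the sketch. Put
$$|t|_j=\sqrt{t^2+s_j^2},\qquad \kappa_j(t)=2^{-j}w(|t|_j),$$
and define $\rho_j$ by $\rho_j''=\kappa_j$ and $\rho_j(0)=\rho_j'(0)=0$. With $k$ rows in the regularizer, the error per step is about $d/k$, and the distance to travel is about $k\mathcal E(x_0)$. After $T$ steps the best $k$ gives error about $\sqrt{\mathcal E(x_0)d/T}$.

**Algorithm 1** REFINE$(x_0,\varepsilon)$

1. Normalize at $U=64\Lambda^2\,\mathrm{COST}(x_0)$. Set $T=\lceil dJ^{C}/\varepsilon^2\rceil$.
2. **For** each power of two $k\in[2\Lambda\sqrt{Td},T]$, take $k$ fresh rows and let $R(x)$ be the sum of their terms $\rho_j(z(x))$. Then **for** $t=0,\dots,T-1$:
   - Take a fresh row and a uniformly random orthonormal basis $o_1,\dots,o_d$. Let $H=\nabla^2R(x_t)$.
   - Set $g=d^{-1/2}\sum_a\big[\hat F(x_t+\sqrt d\,H^{-1/2}o_a)-\hat F(x_t)\big]H^{1/2}o_a$.
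   - Solve $\nabla R(x_{t+1})=\nabla R(x_t)-g/(4M)$.
3. Take $T$ fresh rows. For every iterate $x$ of every run, compute the mean $\hat\mu(x)$ and root mean square $\hat\sigma(x)$ of $\hat F(x)-\hat F(x_0)$.
4. **Return** the iterate minimizing $\hat\mu(x)+J\hat\sigma(x)/\sqrt T$.

**Lemma 3.3.** *Condition on the good events for $S_0$ and $\Pi$. With probability $1-O(J^{-4})$, Algorithm 1 returns $x$ with*
$$F(x)-\mathrm{OPT}\le\varepsilon\sqrt{\mathcal E(x_0)F(x_0)}+\varepsilon^2F(x_0).$$

**Algorithm 2** COMBINE-SOLUTION$(x_L,\varepsilon)$

1. Set $x_c=\arg\min_x\|S_0y(x)\|_2$. Repeat $x_c\leftarrow\mathrm{REFINE}(x_c,1/8)$ for $\lceil\log_2 8n\rceil$ rounds.
2. Set $x_0=x_L$ if $\mathrm{COST}(x_L)\le32\,\mathrm{COST}(x_c)$, and $x_0=x_c$ otherwise.
3. **Return** $\mathrm{REFINE}(x_0,\varepsilon/512)$.

**Theorem 3.4 (Combining with a learned solution).** *The sketch $S$ has $\tilde O(d/\varepsilon^2)$ rows, and its distribution depends only on $n,d,\varepsilon$. Fix an admissible loss, an input $(A,b)$ and a vector $x_L$, all independent of $S$. Let $\beta=\min\{1,\mathcal E(x_L)/\mathrm{OPT}\}$. With probability at least $0.98$, Algorithm 2 returns $\hat x$ with*
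$$F(\hat x)\le(1+\varepsilon\sqrt\beta+\varepsilon^2)\,\mathrm{OPT}.$$
*It accesses $(A,b)$ only through $(SA,Sb)$. Sketching and solving take expected time $O(\mathrm{nnz}(A)+n)+\mathrm{poly}(d\log n/\varepsilon)$.*

## 4 $\ell_1$ Regression from a Learned CountSketch

A learned sketch can be a good embedding while its solution is far from $x^*$. We now treat this case for $G(t)=|t|$.

Call $S_L$ *contractive* if each column has $\ell_1$ norm at most 1. Any CountSketch with learned positions and learned values in $[-1,1]$ is contractive. Define its *gap* $\beta\in[0,1]$ by
$$\mathrm{OPT}_L:=\min_x\|S_Ly(x)\|_1=(1-\beta)\,\mathrm{OPT}.$$
If $S_L$ is an affine $\beta$-embedding, meaning $\|S_Ly(x)\|_1\ge(1-\beta)F(x)$ for all $x$, then its gap is at most $\beta$. This is the $\ell_1$ analogue of the hypothesis used in [LLV+20].

**Learning-free sketching algorithm.** We use a perfect $\ell_1$ sampler that also reports a sign. Such samplers are due to Jayaram and Woodruff [JW21]. The appendix gives a short construction for real inputs.

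**Lemma 4.1.** *There is a random sketch with $O(J^2)$ rows whose decoder, for any fixed $y\ne0$, outputs a pair $(I,\chi)$. Its law is within total variation distance $e^{-\Omega(J)}$ of the law with $\Pr[I=i]=|y_i|/\|y\|_1$ and $\chi=\operatorname{sgn}y_I$.*

**Learned sketching algorithm.** Linear programming duality for the learned problem gives $\pi$ with $\|\pi\|_\infty\le1$, $\pi^\top S_LA=0$ and $-\pi^\top S_Lb=\mathrm{OPT}_L$. Then $\psi=S_L^\top\pi$ lies in $[-1,1]^n$, and $\langle\psi,y(x)\rangle=\mathrm{OPT}_L$ for every $x$. An exact sample from $y(x)$ therefore satisfies
$$\mathbb E[1-\psi_I\chi]=1-\frac{\mathrm{OPT}_L}{F(x)}=:\mu(x).\tag{1}$$
The right side increases with $F(x)$ and equals $\beta$ at $x^*$. The variable $1-\psi_I\chi$ lies in $[0,2]$, so its variance is at most $2\mu(x)$. Thus the learned sketch reduces the variance near the optimum to $O(\beta)$.

**Algorithm 3** COMBINE-SKETCH$(S_L,\varepsilon)$

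1. Set $x_c=$ COMBINE-SOLUTION$(0,\varepsilon/2)$. If $\mathrm{OPT}_L<\mathrm{COST}(x_c)/16$, **return** $x_c$.
2. Set $\gamma=c\varepsilon^2$ and $r=\min_x\|S_0y(x)\|_2$. Form a net of $\{x:\|S_0y(x)\|_2\le2\sqrt n\,r\}$ with mesh $\gamma r/(2\sqrt n)$ in the norm $\|S_0A\,\cdot\|_2$.
3. **Return** the net point minimizing the average of $1-\psi_I\chi$ over $\lceil CdJ/\gamma\rceil$ independent samplers.

**Theorem 4.2 (Combining with a learned CountSketch).** *Fix an $\ell_1$ regression input and a contractive $S_L$ with gap $\beta$. Algorithm 3 uses the learned sketch and an independent oblivious sketch with $\tilde O(d/\varepsilon^2)$ rows. With probability at least $0.9$ it returns a $(1+\varepsilon\sqrt\beta+\varepsilon^2)$-approximation. The solver takes expected time $(n/\varepsilon)^{O(d)}$, in addition to computing $\psi$.*

## 5 Lower Bounds

Our lower bounds hold for fixed input distributions. They therefore apply even when the additional rows are dense and trained on unlimited data.

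**Theorem 5.1.** *Let $0<\beta\le1$ and $0<\alpha\le c\beta$. For each case below there is a distribution on inputs, with $n=\mathrm{poly}(d/\alpha)$, under which the stated property holds with probability $0.99$. Suppose an algorithm sees all of $A$, the learned information, and $Sb$, where $S\in\mathbb R^{m\times n}$ is independent of the input. If it returns a $(1+\alpha)$-approximation with probability $0.9$, then $m$ obeys the stated bound.*

1. *($\ell_1$ or Huber.) A fixed $x_L$ has $\mathcal E(x_L)\le\|A(x_L-x^*)\|_1\le\beta\,\mathrm{OPT}$, and $m=\Omega\big(\beta d/(\alpha^2\log n)\big)$.*
2. *($\ell_1$.) A fixed CountSketch with $2d+1$ rows and all values 1 is an affine $\beta$-embedding, and $m=\Omega\big(\beta d/(\alpha^2\log n)\big)$.*
3. *($\ell_1$ or Huber.) A fixed $x_L$ has $F(x_L)\le(1+\beta)\mathrm{OPT}$, and $m=\Omega\big(d/(\alpha^2\log n)\big)$.*

Theorems 3.4 and 4.2 with $\varepsilon=\alpha/(2\sqrt\beta)$ match the first two cases. Theorem 3.4 with $\varepsilon=\alpha/2$ matches the third. This proves the table in Section 1.

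## 6 Conclusions

For $\ell_1$ and Huber regression, keeping the better of two solutions is essentially optimal when only the cost of the learned solution is controlled. Control of its residual allows a polynomially better result. For $\ell_1$, so does control of the gap of a contractive sketch. This suggests training for those two quantities, which we have not tested experimentally.

We leave open whether Theorem 4.2 has a polynomial-time solver. We make no optimality claim for $p>1$, and our logarithmic factors are large.

## A Missing Proofs

### A.1 Missing Proofs in Section 3

We first list consequences of admissibility.

**(F1)** On $t>0$, $w(t)$ and $G'(t)/t$ are non-increasing, and $tw(t)$ is non-decreasing. Also $G'$ is locally Lipschitz there, and $0\le G''\le G'(t)/t\le2w(t)$ almost everywhere.

**(F2)** $G(a+b)+G(a-b)\le2G(\sqrt{a^2+b^2})\le2G(a)+2G(b)$. Hence $0\le P_sG-G\le G(s)$, and $\mathbb EG(\langle N,y\rangle)\le\lambda\sum_iG(y_i)$.

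**(F3)** $G(\|y\|_2)\le\sum_iG(y_i)\le\sqrt n\,G(\|y\|_2)$. In particular $\|y(x)\|_2\le1$ on $\mathcal K$.

**(F4)** $\mathcal E(x)\le4F(x)$ by (F2). Also $F(x)\le4(\mathrm{OPT}+\mathcal E(x))$, by comparing $|\Delta_i|$ with $|y_i^*|$.

After normalization, $s_j\ge2^j$ for $j\le0$, and $s_j\ge\max\{2^{j-1},2^{j/2}\}$ for $j\ge0$. Thus
$$2^{j/2}\le\sqrt m\,s_j\quad\text{whenever }2^j\ge1/m.\tag{2}$$

Call a row *ideal* if it is $N^\top$, without $\Pi$. Let $Q$ be an orthonormal basis of the column span of $[A,b]$, with rows $q_i$.

**Lemma A.1.** *If $\Pi$ has a large enough polynomial number of rows, then with probability $1-m^{-10}$ the following holds. For all $j,u$ with $2^j\ge1/m$, an actual row and an ideal row can be coupled so that their products with $Q$ have expected distance at most $m^{-10}2^{j/2}$.*

*Proof.* Let $\Pi$ have $\theta^{-3}$ rows. Call $q_i$ heavy if $\|q_i\|^2>\theta$; there are at most $(d+1)/\theta$ heavy rows. Let $c_a$ be the signed sum of the light rows in bucket $a$, and let $\mathcal H$ be the set of buckets containing a heavy row.

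Expanding in the random signs shows that each of the following has expectation $O(d^2\theta)$: the number of collisions between heavy rows, and
$$\sum_{a\in\mathcal H}\|c_a\|^2,\qquad \Big\|\sum_ac_ac_a^\top-\sum_{i\text{ light}}q_iq_i^\top\Big\|_F^2,\qquad\sum_a\|c_a\|^4 .$$
So all four are at most $\sqrt\theta$ with probability $1-O(d^2\sqrt\theta)$.

The variables $\xi=2^{-j/2}N_i$ are symmetric, with $\mathbb E\xi^2\le1$ and $\mathbb E|\xi|^3\le m+3$. Dropping the terms $\xi_ac_a$ with $a\in\mathcal H$ costs at most $\theta^{1/4}$. The heavy parts of the two sums then have the same law and are independent of the light parts.

The covariances of the light parts differ by $O(\theta^{1/4})$. In each light part, the third absolute moments of the summands add up to $\mathrm{poly}(m)\theta^{1/4}$.

Smooth any 1-Lipschitz test function with a Gaussian of width $r$. This changes it by at most $r\sqrt{d+1}$, and bounds its second and third derivatives by $C/r$ and $C/r^2$. Lindeberg replacement and Gaussian interpolation bound the difference of expectations by $\mathrm{poly}(m)(r+\theta^{1/4}/r^2)$. Take $r=\theta^{1/12}$ and $\theta=1/\mathrm{poly}(m)$, and apply Kantorovich duality. □

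We condition on this event from now on.

*Proof of* **Lemma 3.2.** By (F2), $\phi_j=P_{s_j}h$ for a function $h$ with values in $[-2,0]$. Since $|p_l|\le1$ and $|p_l'(0)|=l(l+1)$, we have $|K|\le J^4$. This proves the first claim. Orthogonality gives $\int_0^1Kp=p'(0)$ for all polynomials $p$ of degree below $J$.

Fix $x\in\mathcal K$ and $y=y(x)$, and first use ideal rows. Let $f_j(\lambda)=\mathbb E\phi_j(\langle N,y\rangle)$. Then $f_j(\lambda)=(e^{\lambda\mathcal L}\phi_j)(0)$, where
$$\mathcal Lf(t)=\sum_i\big[\tfrac12f(t+y_i)+\tfrac12f(t-y_i)-f(t)\big].$$
For $s=s_j/\sqrt J$, the bound $\|(P_sf)''\|_\infty\le2\|f\|_\infty/s^2$ and (F1) give
$$\|\mathcal LP_sf\|_\infty\le J\sum_i\min\{1,y_i^2/s_j^2\}\,\|f\|_\infty\le J2^{-j}\|f\|_\infty .$$
The operators commute, so $\mathcal L^J\phi_j=(\mathcal LP_s)^Jh$ and $|f_j^{(J)}|\le2(J2^{-j})^J$. On $[0,2^j/12]$, the function $f_j$ is therefore within $2(e/12)^J$ of its Taylor polynomial of degree $J-1$. Hence
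$$\mathbb E\hat F(x)=\sum_j2^jf_j'(0)+O(J^54^{-J})=\sum_i\sum_j2^j\big(\phi_j(y_i)-\phi_j(0)\big)+O(J^54^{-J}).$$

The inner sum telescopes to
$$[P_{s_{-J}}G(y_i)-P_{s_{-J}}G(0)]-[P_{s_J}G(y_i)-P_{s_J}G(0)].$$
The first bracket is within $2^{-J}$ of $G(y_i)$ by (F2). The second lies in $[0,y_i^2/s_J]$ because $G$ is even, convex and 2-Lipschitz. So ideal rows have bias at most $2^{-J/2}$.

Finally, $|\phi_j'|\le2/s_j$. By Lemma A.1 and (2), actual rows add at most $Mm^{-9}$ to the bias. □

By (F3), COST starts with $F(x)\le V\le4\sqrt nF(x)$. By Hoeffding's inequality, each average is within $1/8$ of $F(x)/V$ except with probability $2^{-J}$. On these events COST stops within $J$ rounds and returns $V\in[F(x),4F(x)]$.

**Lemma A.2.** *Let $\omega=\min\{1,\kappa_j(t)v^2\}$. Then*
$$(\phi_j(t+v)-\phi_j(t))^2\le C\omega,\qquad|\phi_j(t+v)+\phi_j(t-v)-2\phi_j(t)|\le C\omega,$$
*and $D_{\rho_j}(t+v,t)\ge\omega/16$. Moreover, $\rho_j$ is self-concordant.*

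*Proof.* By (F1),
$$|t|_j^{-2}\le\kappa_j(t)\le s_j^{-2},\qquad|\kappa_j'(t)|\le\kappa_j(t)/|t|_j\le\kappa_j(t)^{3/2}.\tag{3}$$
The last inequality gives self-concordance.

Next we show $|\phi_j''|\le C\kappa_j$. For $|t|\le s_j$ this follows from $|\phi_j''|\le4/s_j^2$. For larger $|t|$, write $(P_sG)''(t)$ as the integral of a Gaussian density against the measure $G''$. Outside $[-|t|/2,|t|/2]$ this measure has density at most $4w(t)$. Inside, it has mass at most $4|t|w(t)$, and the Gaussian density is at most $1/|t|$. So $0\le(P_sG)''(t)\le8w(t)$ for every $s$, which suffices.

Put $r=\frac12\kappa_j(t)^{-1/2}\le\frac12|t|_j$. On $[t-r,t+r]$, the function $\kappa_j$ is within a factor 2 of $\kappa_j(t)$. Taylor's formula with step $r$ and $|\phi_j|\le2$ give $|\phi_j'(t)|\le C\sqrt{\kappa_j(t)}$.

For $|v|\le r$, all three bounds now follow from Taylor's formula. For $|v|>r$ we have $\omega\ge1/4$. They then follow because $\phi_j$ is bounded and the divergence increases along each ray. □

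Fix one run of Algorithm 1. Write $\|h\|_x^2=h^\top\nabla^2R(x)h$, with dual norm $\|\cdot\|_x^*$. For a row, put
$$\omega(x,x')=\min\{1,\kappa_j(z(x))(z(x')-z(x))^2\},$$
and let $\bar\omega(x,x')$ be its expectation over a fresh row.

**Lemma A.3.** *With probability $1-O(2^{-J})$, all $x,x'\in\mathcal K$ satisfy*
$$\bar\omega(x,x')\le\frac Ck\Big(\min\{\|x'-x\|_x^2,\,D_R(x',x)\}+dJ\Big).$$

*Proof.* Let $\omega_1,\dots,\omega_k$ correspond to the rows of $R$. Their sum is at most $\|x'-x\|_x^2$ by definition, and at most $16D_R(x',x)$ by Lemma A.2. Since $\mathbb Ee^{-\omega}\le e^{-\bar\omega/2}$, a fixed pair satisfies
$$\Pr\Big[\sum_l\omega_l<k\bar\omega/2-a\Big]\le e^{-a}.$$

Let $\nu$ be the norm of a row times $Q$, so that $\mathbb E\nu^2\le4^J$. By (3), $\omega$ is $C4^J(1+\nu^2)$-Lipschitz in $(y(x),y(x'))$ on $\mathcal K\times\mathcal K$. So with probability $1-2^{-J}$, both $k\bar\omega$ and $\sum_l\omega_l$ are $2^{O(J)}$-Lipschitz. By (F3), a net of mesh $2^{-CJ}$ has $e^{O(dJ)}$ pairs. Take $a=CdJ$ and a union bound over the net. □

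The next lemma is where the quality of the prediction enters.

**Lemma A.4.** *If $x_0\in\mathcal K$, then $D_R(x^*,x_0)\le1+J^8k\,\mathcal E(x_0)$ with probability $1-O(J^{-5})$.*

*Proof.* Write $\mathcal E=\mathcal E(x_0)$, $y=y^*$ and $\Delta=A(x_0-x^*)$. For one row, put $z=z(x^*)$ and $v=z(x_0)-z$. Its contribution is $D=\int_0^vt\,\kappa_j(z+t)\,dt$. Define
$$\Psi(z,v)=\min\{v^2\kappa_j(z),\,2^{-j}G(v)\}.$$

If $|v|\le|z|_j/2$, then $D\le\Psi(z,v)$. Otherwise $|z+t|_j\le3|v|$ in the integral, so (F1) gives $\kappa_j(z+t)\le3\cdot2^{-j}|v|w(v)/|z+t|_j$. In this case also $\Psi(z,v)\ge2^{-j}G(v)/2$. In both cases,
$$D\le C\ln(2+|v|/s_j)\,\Psi(z,v).$$

First suppose the rows are ideal. Since $\mathbb Ev^2\le4\lambda$, the logarithm is $O(J)$ except with probability $2^{-J}$. Split $v=v_1+v_2+v_3$ according to the following three sets of indices, so that $\Psi(z,v)\le9\sum_r\Psi(z,v_r)$.

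*Indices with $|\Delta_i|>|y_i|$.* By (F2), $\mathbb E\Psi(z,v_1)\le2^{-j}\lambda\sum G(\Delta_i)\le\mathcal E$.

*Indices with $|\Delta_i|\le|y_i|\le s_j$.* Here $\mathbb E\Psi(z,v_2)\le2^{-j}\lambda\,w(s_j)\sum\Delta_i^2\le\mathcal E$.

*The remaining indices.* Each has $G(y_i)>2^j$, so there are at most $2^{-j}$ of them. The number of Poisson arrivals at these indices is thus at most $J$, except with probability $2^{-J}$. On that event, $v_3^2\le J\sum_{\text{arrivals}}\Delta_i^2$. The Poisson size-bias (Mecke) identity and symmetry give
$$\mathbb E\sum_{\text{arrivals}}\Delta_i^2\kappa_j(z)=2^{-j}\lambda\sum_i\Delta_i^2\,\mathbb E\,w(|z+y_i|_j).$$
By (F2) and Markov's inequality, $\Pr[|z|>|y_i|/2]\le4G(s_j)/G(y_i)$. Therefore
$$\mathbb E\,w(|z+y_i|_j)\le2w(y_i)+\frac{4w(s_j)G(s_j)}{G(y_i)}\le6w(y_i),$$
because $w(t)G(t)=(tw(t))^2$ is non-decreasing. This set contributes at most $6J\mathcal E$.

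Outside exceptional events of total probability $O(k2^{-J})$, the expected divergence is at most $CJ^2k\mathcal E$. Markov's inequality proves the lemma for ideal rows.

For actual rows, use the coupling of Lemma A.1 and (2). With probability $1-O(1/m)$, every row that uses $\Pi$ has $z$ and $v$ within $2m^{-4.5}s_j$ of their ideal values, and the ideal value satisfies $v^2\le m^3s_j^2$. By (3), each $D$ changes by $O(m^{-1.5})$. The total changes by at most 1. □

**Lemma A.5.** *Suppose $F(x_0)\le1/4$, $k\le T$, and $W:=\Lambda(k\mathcal E(x_0)+Td/k)\le k/\Lambda$. With probability $1-O(J^{-5})$, every iterate has $F(x_t)\le1/2$ and $D_t:=D_R(x^*,x_t)\le W$, and*
$$\sum_{t<T}\big(F(x_t)-\mathrm{OPT}\big)\le4MW.$$

*Proof.* Condition on Lemmas A.3 and A.4. Note that $W\ge\Lambda d$.

*The queries stay in $\mathcal K$.* Suppose $x,x'\in\mathcal K$ and $\min\{\|x'-x\|_x^2,D_R(x',x)\}\le W$. Lemmas 3.2, A.2 and A.3 give
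$$|F(x')-F(x)|\le2\delta+CM\sqrt{W/k}<1/4.\tag{4}$$
The divergence $D_R(x^*,\cdot)$ increases along rays from $x^*$. So $D_t\le W$ implies $F(x_t)\le1/2$: otherwise a point of the segment $[x^*,x_t]$ with $F=1/2$ would violate (4).

In the same way, $F(x_t+h)\le3/4$ whenever $\|h\|_{x_t}\le2\sqrt d$. Since $\mathcal K$ is bounded, $\nabla^2R(x_t)$ is nonsingular.

*One step.* Assume $D_t\le W$, and write $x=x_t$ and $\eta=1/(4M)$. The squared dual norm of $g$ is the average of the $d$ squared differences defining it. Thus $\|g\|_x^*\le M$. By Lemmas A.2 and A.3,
$$\mathbb E(\|g\|_x^*)^2\le CM^2dJ/k.$$

Self-concordance gives $D_R(x',x)\ge a-\ln(1+a)$ for $a=\|x'-x\|_x$ [Nes04, Theorem 4.1.7]. It follows that $\|x^*-x\|_x\le2W+2$, that $x_{t+1}$ exists, and that
$$D_R(x,x_{t+1})=\max_{x'}\big[\eta\langle g,x-x'\rangle-D_R(x',x)\big]\le(\eta\|g\|_x^*)^2 .$$
The three-point identity reads
$$D_{t+1}=D_t-\eta\langle g,x-x^*\rangle+D_R(x,x_{t+1}).$$

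Let $\zeta$ be uniform in $\{\|\zeta\|_x\le\sqrt d\}$. By the divergence theorem and Lemma 3.2, $\mathbb Eg$ is within $2\delta$ of $\mathbb E\nabla F(x+\zeta)$ in the dual norm. By convexity,
$$\begin{aligned}\mathbb E\langle\nabla F(x+\zeta),x-x^*\rangle&\ge\mathbb E[2F(x+\zeta)-F(x+2\zeta)]-\mathrm{OPT}\\&\ge F(x)-\mathrm{OPT}-\mathbb E[F(x+2\zeta)-F(x)].\end{aligned}$$
Since $\zeta$ is symmetric, the last expectation is half of an average second difference. By Lemmas 3.2, A.2 and A.3, it is at most $2\delta+CMdJ/k$. Also $\delta W\le1/k$. Combining these bounds,
$$\mathbb E[D_{t+1}\mid x_t]\le D_t-\eta\big(F(x_t)-\mathrm{OPT}\big)+CdJ/k.\tag{5}$$

*All steps.* Consider
$$Y_t=D_t+\eta\sum_{r<t}\big(F(x_r)-\mathrm{OPT}\big)+(T-t)\,CdJ/k,$$
stopped when $D_t$ first exceeds $W$. By (5) this is a non-negative supermartingale. By Lemma A.4, $Y_0\le2J^{-12}W$. The maximal inequality gives $\max_tY_t\le W$ with probability $1-2J^{-12}$, which proves all the claims. □

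*Proof of* **Lemma 3.3.** By (F4) and the choice of $U$, after normalization $F(x_0)\le1/4$ and $\mathcal E(x_0)\le1/(16\Lambda^2)$. So Lemma A.5 applies to each of the at most $J$ runs, and all iterates lie in $\mathcal K$.

Put $e=\max\{\mathcal E(x_0),d/T\}$, which is also at most $1/(16\Lambda^2)$. Some run has $k\in(\frac12\sqrt{Td/e},\sqrt{Td/e}\,]$. For this run, $W\le3\Lambda\sqrt{Tde}$ and $W/k\le5\Lambda e$. Its best iterate $x'$ satisfies
$$F(x')-\mathrm{OPT}\le12M\Lambda\sqrt{ed/T}.$$
Let $\sigma(x)^2=\mathbb E(\hat F(x)-\hat F(x_0))^2$. Comparing both $x'$ and $x_0$ with $x^*$ through Lemmas A.2 and A.3 gives $\sigma(x')^2\le CM^2\Lambda e$.

Apply Bernstein's inequality to the differences and to their squares. With probability $1-2^{-J}$, every iterate satisfies
$$|\hat\mu(x)-F(x)+F(x_0)|\le\frac{J\hat\sigma(x)}{\sqrt T}+\frac{CMJ}T,\qquad\hat\sigma(x)\le2\sigma(x)+CM\sqrt{J/T}.$$
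The returned point thus costs at most $F(x')+2J\hat\sigma(x')/\sqrt T+CMJ/T$. Its excess is $J^{O(1)}\big(\sqrt{\mathcal E(x_0)d/T}+d/T\big)$.

Undo the normalization, using $U\le256\Lambda^2F(x_0)$. The lemma follows for a large enough exponent in $T$. □

*Proof of* **Theorem 3.4.** By (F3), the first $x_c$ costs at most $4\sqrt n\,\mathrm{OPT}$. By Lemma 3.3 and (F4), each round turns cost $f$ into at most $\mathrm{OPT}+f/3$. So step 1 ends with $F(x_c)\le2\,\mathrm{OPT}$, and step 2 ensures $F(x_0)\le256\,\mathrm{OPT}$.

If $\mathcal E(x_L)\le\mathrm{OPT}$, then $F(x_L)\le8\,\mathrm{OPT}$ by (F4), so $x_0=x_L$. Otherwise $\beta=1$, and $\mathcal E(x_0)\le1024\,\mathrm{OPT}$. In both cases
$$\sqrt{\mathcal E(x_0)F(x_0)}\le512\sqrt\beta\,\mathrm{OPT},$$
and Lemma 3.3 gives the stated bound. There are $O(J)$ calls, each using $O(JT)$ rows. The failure probability is $0.01+O(J^{-3})$.

**Runtime analysis.** The rows with $2^j<1/m$ have $O(1)$ expected non-zero entries per column in total. The other rows act on $\Pi[A,b]$, which is computed once in $O(\mathrm{nnz}(A)+n)$ time.

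For each mirror step, $O(J)$ damped Newton iterations reduce the residual below $m^{-3}$ in the dual norm. The result is an exact step for a slightly perturbed $g$. This adds $O(m^{-2})$ to (5), which its last term absorbs. All remaining work is polynomial in $m$. □

### A.2 Missing Proofs in Section 4

*Proof of* **Lemma 4.1.** For each $i$, draw a Poisson process on $(0,\infty)$ with intensity $dt/t^2$. Give each point an independent standard Gaussian vector $g\in\mathbb R^L$, where $L=CJ^2$. Column $i$ of the sketch is $\sum tg$, summed over the points of process $i$. The sum converges because $\sum t^2<\infty$ almost surely.

The decoder knows the points with $t\ge1/(2J)$, of which there are $2Jn$ in expectation. Given the sketch $z$ of $y$, it finds the known point maximizing $|\langle g,z\rangle|$. It outputs the index of that point and the sign of $\langle g,z\rangle$.

Assume $\|y\|_1=1$, and give each point the value $v=ty_i$. By the mapping theorem, the non-zero magnitudes $|v|$ are $1/\Gamma_1>1/\Gamma_2>\cdots$, where the $\Gamma_l$ are unit-rate Poisson arrival times. Their indices are i.i.d. with law $(|y_i|)_i$ and are independent of the magnitudes.

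Consider the ideal rule that maximizes $|\langle g,z\rangle|$ over points with $|v|\ge1/(2J)$. With $g'=g\operatorname{sgn}y_i$, we have $z=\sum|v|g'$. So this rule depends only on the pairs $(|v|,g')$, which are independent of the indices. Its index therefore has exactly the required law.

With probability $1-e^{-\Omega(J)}$, we have $\Gamma_1\le J$ and $\Gamma_l\ge l/2$ for all $l>J$. Then $\|v\|_\infty\ge1/J$ and $\|v\|_2^2\le5J\|v\|_\infty^2$.

For each known point, $\langle g,z\rangle/L$ averages $L$ independent variables with mean $v$ and subexponential norm $O(\|v\|_2)$. By Bernstein's inequality, all these averages are within $\|v\|_\infty/4$ of their means, except with probability $e^{-\Omega(J)}$. The decoder then picks a point with $|v|\ge\|v\|_\infty/2$. So it agrees with the ideal rule and reports the correct sign. □

*Proof of* **Theorem 4.2.** By Theorem 3.4, $x_c$ has relative error at most $\varepsilon/2+\varepsilon^2/4$. Hence $\mathrm{COST}(x_c)\in[\mathrm{OPT},8\,\mathrm{OPT}]$. If step 1 returns, then $\beta>1/2$ and the bound holds. Otherwise $1-\beta\ge1/16$.

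Since $\mathrm{OPT}/\sqrt n\le r\le2\,\mathrm{OPT}$, the ellipsoid in step 2 contains $x^*$. The net has $(n/\varepsilon)^{O(d)}$ points. One of them costs at most $(1+\gamma)\mathrm{OPT}$, so it has $\mu\le\beta+\gamma$.

The net is independent of the samplers. By (1), Lemma 4.1 and Bernstein's inequality, with probability $0.99$ every empirical average is within $\sqrt{\gamma\mu(x)}+3\gamma$ of $\mu(x)$. The minimizer $\hat x$ therefore has
$$\mu(\hat x)\le\beta+C(\sqrt{\beta\gamma}+\gamma).$$
Finally, $F(\hat x)/\mathrm{OPT}=(1-\beta)/(1-\mu(\hat x))$. This is at most $1+\varepsilon\sqrt\beta+\varepsilon^2$ when the constant in $\gamma=c\varepsilon^2$ is small enough. The size of the net gives the running time. □

### A.3 Missing Proofs in Section 5

The instance is a direct sum of biased median problems, like the one in [LLW23]. The information bound is a strong data processing argument in the style of [HLPS19].

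*Proof of* **Theorem 5.1.** Set $q=\beta/16$ in cases 1 and 2, and $q=1/4$ in case 3. Put
$$\eta=60\alpha/q\le1/2,\qquad n_0=\lceil Cd/\alpha^2\rceil,\qquad n_1=dn_0.$$

**The instance.** Draw $\theta\in\{\pm1\}^d$ uniformly, and form $d$ groups of $n_0$ rows. For row $i$ in group $j$, draw a uniform sign $r_i$, a standard Gaussian $Z_i$, and
$$a_i\sim\mathrm{Bernoulli}\big(q(1+\eta\theta_jr_i)\big).$$
The row of $A$ is $a_ie_j^\top$, and $b_i=2+r_i+Z_i/n_1^2$. For each $j$, add two *anchor* rows $(Be_j^\top,B)$ and $(Be_j^\top,3B)$. Here $B=n_0$ in case 2 and $B=0$ otherwise.

For the Huber loss, multiply the instance by $\tau n$. In the original units, its cost is then within $1/2$ of the $\ell_1$ cost at every $x$.

Let $n_j^\pm$ count the rows of group $j$ with $a_i=1$ and $r_i=\pm1$. With probability $0.99$, we have $\sum_i|Z_i|\le n_1^2$ and, for every $j$,
$$n_j^++n_j^-\le2qn_0,\qquad\tfrac12q\eta n_0\le\theta_j(n_j^+-n_j^-)\le\tfrac32q\eta n_0 .$$
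On this event the non-anchor entries of $b$ lie in $[0,4]$, and $n_1/4\le\mathrm{OPT}\le6n_1$. Up to an additive error of 2, $F(x)$ equals a constant plus
$$\sum_j\big[(n_j^++B)|x_j-3|+(n_j^-+B)|x_j-1|\big].\tag{6}$$

**The learned information.** Let $x_L=(2,\dots,2)$.

In case 1, every minimizer lies in $[0,4]^d$. So $\|A(x_L-x^*)\|_1\le4qn_1\le\beta\,\mathrm{OPT}$.

In case 3, (6) gives $F(x_L)-\mathrm{OPT}\le2q\eta n_1\le480\alpha\,\mathrm{OPT}\le\beta\,\mathrm{OPT}$.

In case 2, give each anchor its own bucket and sum all other rows in one bucket. The norm lost is at most twice the positive mass in that bucket, which is at most $4qn_0\|x\|_1$. The anchors alone cost at least $\frac23n_0\|x\|_1$. So the loss is at most $6qF(x)\le\beta F(x)$ for all $x$.

**A good solution reveals $\theta$.** By (6), each coordinate with $\theta_j(x_j-2)\le0$ adds at least $q\eta n_0/2$ to the cost. A $(1+\alpha)$-approximation therefore has fewer than $d/4$ such coordinates. Including the failure events, the algorithm recovers $\theta$ with expected error fraction at most $0.36$. Fano's inequality, applied to each coordinate, gives
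$$I(\theta;a,Y)=\Omega(d),$$
where $Y$ denotes all its measurements of $b$. Anchors are deterministic, so $Y$ has at most $m+1$ informative coordinates.

**Each row reveals little.** Condition on $S$. Both $a$ and $Y$ are separately independent of $\theta$, so $I(\theta;a,Y)\le I(a;Y\mid\theta)$.

Fix $\theta$, and let $\mu_i=\mathbb E[r_i\mid Y,r_{<i}]$. Given $(Y,r_{<i})$, the variable $a_i$ is Bernoulli with mean $q(1+\eta\theta_j\mu_i)$. Bounding relative entropy by the $\chi^2$ divergence, and then using Pinsker's inequality,
$$I(a_i;Y,r_{<i})\le2q\eta^2\,\mathbb E\mu_i^2\le4q\eta^2\,I(r_i;Y,r_{<i}).$$
The $a_i$ are independent, and $a_{<i}$ is generated from $r_{<i}$ using independent randomness. Summing over $i$ therefore gives $I(a;Y\mid\theta)\le4q\eta^2I(r;Y)$.

After making the measurement rows orthonormal, the Gaussian channel bound gives $I(r;Y)\le\frac{m+1}2\ln(1+n_1^4)$. Hence
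$$m+1=\Omega\Big(\frac d{q\eta^2\log n}\Big)=\Omega\Big(\frac{qd}{\alpha^2\log n}\Big).$$
For small enough $c$ the right side exceeds 2, so the same bound holds for $m$. □
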